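# Tilted Bootstrap Smoothing and Chi-Squared Inference after Arbitrary Instrument Selection in Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Mendelian randomization (MR) estimators choose their instruments from the data, which invalidates their usual standard errors. Bootstrap smoothing averages such an estimator over resamples of the genetic variants and attaches a delta-method Wald interval. That interval can undercover when selection is unstable. We replace it by the range of the smoothed estimator over a ball of resampling probabilities, with a small padding and a bounded number of deleted variants. We prove that chi-squared calibration of this region is valid for every base procedure and every collection of independent variants. In dimension $d$, the region of radius $r$ covers a nonrandom centre with probability at least $P(\chi_d^2\le r^2)-\eta$, where the tolerance $\eta$ is arbitrary. The bound is finite-sample and needs no condition on moments, influences, selection consistency or limiting distributions. For $d=1$ the centre is a median of the smoothed estimator, up to the deletions and padding. Under balanced pleiotropy it is the causal effect. In regular problems the region is asymptotically the Wald ellipsoid. The proof compares bootstrap smoothing with a Gaussian shift model and applies Gromov's waist inequality.

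## 1 Introduction

Two-sample MR estimates causal effects from the associations of genetic variants with exposures and an outcome. Variants that act on the outcome directly are invalid instruments, and many estimators try to remove them. Examples are the lasso procedures of Kang et al. (2016), Windmeijer et al. (2019) and Rees et al. (2019). Inference that treats the selected set as correct can fail when selection makes mistakes (Guo, 2023).

Qasim, Wang and Bhatt (2026) address this with MR-ALasso-B. They average an adaptive lasso estimator over resamples of the variants and use the standard error of Efron (2014). Their results identify the delta-method variance but do not establish coverage. They leave open a theory for the smoothed estimator, its use with other robust estimators, and the multivariable case. Xie et al. (2026) prove asymptotic normality of a related estimator under an assumption that the averaged selection weights stabilize.

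The general theory of bootstrap smoothing, or bagging, has the same gap. Normal approximations rely on small subsamples or a dominant linear term (Mentch and Hooker, 2016; Wager and Athey, 2018; Peng et al., 2021). Efron's interval can undercover even with two nested linear models (Kabaila and Wijethunga, 2019). Soloff et al. (2024) show that bagging stabilizes every bounded algorithm, but this gives no interval for its sampling error. The HulC (Kuchibhotla et al., 2024) needs only control of median bias, but it uses disjoint batches and is wider than the Wald interval in regular problems.

This paper shows that the difficulty lies in linearizing. The smoothed estimator is a function of the resampling probabilities, and the delta method keeps only its gradient. We use its range over a ball. Taking a range over reweightings is the idea of nonparametric tilting (Efron, 1981) and empirical likelihood (Owen, 1990), whose chi-squared calibration is classically derived for asymptotically linear statistics. We prove that after smoothing the calibration holds, as an inequality, for all statistics. To our knowledge, no earlier confidence region for bagged estimators has a guarantee under independence alone while agreeing with the Wald region in regular problems.

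Section 2 sets out the model. Section 3 defines the region and states the main results. Section 4 compares it with the Wald interval, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Two-Sample Mendelian Randomization Framework

### 2.1 Summary-level data model

Let $\theta\in\mathbb R^d$ be the causal effects of $d$ exposures. The associations of variant $j$ satisfy
$$\beta_{Yj}=\theta^\top\beta_{Xj}+\alpha_j,\qquad j=1,\dots,J,$$
and the variant is valid when $\alpha_j=0$. Its *record* $O_j$ consists of $\hat\beta_{Xj}$, $\hat\beta_{Yj}$ and their standard errors. We write $\mathbb P$ for probability over the records and $|\cdot|$ for the Euclidean norm.

**Assumption 1.** The records $O_1,\dots,O_J$ are independent.

The records need not be Gaussian or identically distributed, and they may lie in any measurable spaces. A record may therefore also be a whole linkage disequilibrium block.

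### 2.2 Bootstrap smoothing

Fix $p\in(0,1)$. A resample includes variant $j$ when $A_j=1$, where the $A_j$ are independent Bernoulli($p$) variables. A *base procedure* is any measurable rule that takes the included records, their labels and an independent random seed. It either discards the resample or returns a replicate $t\in\mathbb R^d$. Let $R$ be the event that it returns a replicate. The smoothed estimator is $S=E_*(t\mid R)$, where $E_*$ averages over resamples and seeds.

The Poisson bootstrap is the case $p=1-e^{-1}$, with the seed supplying the multiplicities $W_j$ of the included variants. Section A.2 shows that the multinomial bootstrap of MR-ALasso-B is also a special case. For $d=1$, the Wald interval in current use is
$$S\pm r\,\mathrm{se},\qquad \mathrm{se}^2=\sum_j\mathrm{Cov}_*(W_j,t\mid R)^2. \tag{1}$$

## 3 Tilted Bootstrap Smoothing

Fix an integer $k\ge1$ and a tolerance $\eta\in(0,1)$. Throughout, $D$ ranges over sets of at most $k$ variants. Define the set of tilts
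$$H_r=\{h\in\mathbb R^J:\ |h|\le r,\ \max_j|h_j|\le(1-p)/2\}.$$
Under $P_{h,D}$, variants in $D$ are never included, and each other variant $j$ is included independently with probability $p(1+h_j)$. Write $P_D=P_{0,D}$, and set
$$S(h,D)=E_{h,D}(t\mid R),\qquad \hat\sigma^2=\min_{c\in\mathbb R^d}\max_D E_D(|t-c|^2\mid R).$$
If $\min_DP_D(R)<\eta$, set $\hat\sigma=\infty$ instead. Let $V^r$ denote the closed $r$-neighbourhood of a set $V$. The *tilted region* is
$$\mathcal C_r=\Big(\bigcup_{h\in H_r}\mathrm{conv}\{S(h,D):|D|\le k\}\Big)^{\eta\hat\sigma}, \tag{2}$$
with $\mathcal C_r=\mathbb R^d$ when $\hat\sigma=\infty$. It involves no unknown scale or rate of convergence.

Our first result compares this region with a Gaussian shift model. Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$.

**Theorem 3.1.** *There is a constant $k_0=k_0(p,d,\eta)$ with the following property. For every $k\ge k_0$, every $J$, every base procedure and all records satisfying Assumption 1, there are an integer $n$ and a nonrandom continuous map $F:\mathbb R^n\to\mathbb R^d$ such that*
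$$\mathbb P(\mathcal C_r\cap V\ne\emptyset)\ \ge\ \gamma_n\big(F^{-1}(V)^r\big)-\eta \tag{3}$$
*for all closed $V\subset\mathbb R^d$ and all $0\le r\le1/\eta$.*

Sections B.1 and B.2 contain the proof. The theorem says that $\mathcal C_r$ reaches any target at least as often, up to $\eta$, as the random set $\{F(Z+a):|a|\le r\}$ with $Z\sim\gamma_n$. The radius is the same on both sides.

### 3.1 A coverage result for every base procedure

**Theorem 3.2.** *Under the conditions of Theorem 3.1, there is a nonrandom $m\in\mathbb R^d$ such that*
$$\mathbb P(m\in\mathcal C_r)\ \ge\ P(\chi_d^2\le r^2)-\eta\qquad\text{for all }0\le r\le1/\eta.$$

For one exposure we can describe the coverage of every point. Let $L_r=\inf\mathcal C_r$ and $U_r=\sup\mathcal C_r$. The set $\mathcal C_r$ is then an interval, since $H_r$ is connected.

**Corollary 3.1.** *Let $d=1$. Under the same conditions, for every $\theta\in\mathbb R$ there is $b\in[-\infty,\infty]$ such that, for all $0\le r\le1/\eta$,*
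$$\mathbb P(L_r>\theta)\le\Phi(b-r)+\eta,\qquad \mathbb P(U_r<\theta)\le\Phi(-b-r)+\eta. \tag{4}$$
*There is a point $\theta=m$ at which $b=0$ may be taken.*

Both results are proved in Section B.3. Apart from $\eta$, the bounds in (4) are the error rates of a normal estimator with known variance and a bias of $b$ standard deviations. Taking $r=0$ gives
$$\mathbb P(L_0>\theta)-\eta\le\Phi(b)\le\mathbb P(U_0\ge\theta)+\eta.$$
The interval $[L_0,U_0]$ differs from the point $S$ only through deletions and padding. When these are negligible, $b$ measures the median bias of $S$, and $m$ is its median. Median bias is then the only possible source of undercoverage.

The median of $S$ itself cannot be the target in full generality. Let $t$ indicate that the resample contains a variant of some rare type, and suppose that a study contains none with probability $0.49$. The median of $S$ is at least $p$. Yet in 49% of studies the data look like a sample from a population in which $S=0$ identically.

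### 3.2 Inference for the causal effect

*Reflection* about $\theta$ replaces $\hat\beta_{Yj}$ by $2\theta^\top\hat\beta_{Xj}-\hat\beta_{Yj}$. Call a variant *balanced* if reflection preserves the law of its record.

**Assumption 2.** (i) All but at most $s$ variants are balanced. (ii) Reflecting all records preserves $R$ and sends $t$ to $2\theta-t$.

Valid variants, and variants with symmetric random pleiotropy, are balanced in the inverse-variance weighting (IVW) working model, which treats $\hat\beta_{Xj}$ as fixed. In the Gaussian two-sample model they are balanced at $\theta=0$, however weak they are. The remaining $s$ variants are unrestricted.

Part (ii) holds for MR-Lasso and MR-ALasso when ties are broken symmetrically. Reflection changes the signs of the fitted direct effects, and leaves the adaptive weights and the heterogeneity stopping rule unchanged.

**Theorem 3.3.** *The constant $k_0(p,d,\eta)$ can be chosen so that, under Assumptions 1 and 2 with $k\ge k_0+s$,*
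$$\mathbb P(\theta\in\mathcal C_r)\ \ge\ P(\chi_d^2\le r^2)-\eta\qquad\text{for all }0\le r\le1/\eta.$$
*Suppose that $d=1$ and the procedure ignores labels. Then Assumption 2(i) may be weakened: it suffices that reflection preserves the joint law of some $J-s$ records up to a permutation of their labels. The error term is then $2\eta$.*

The proof is in Section B.4. The last statement allows fixed pleiotropic effects that occur in opposite pairs. Individual residuals are then asymmetric, so the usual justification of a sign-flip test does not apply.

Weak instruments at $\theta\ne0$ and sample overlap can be handled by inverting tests, with the orthogonalization of Moreira (2003). Suppose the estimates are Gaussian with known covariances. For a candidate $\theta_0$, put
$$e_j=\hat\beta_{Yj}-\theta_0^\top\hat\beta_{Xj},\qquad x_j=\hat\beta_{Xj}-\mathrm{Cov}(\hat\beta_{Xj},e_j)\,e_j/\mathrm{Var}(e_j).$$
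Compute (2) from the records $(x_j,e_j)$, and accept $\theta_0$ if the region contains $0$. At $\theta_0=\theta$, a valid variant has $e_j$ symmetric and independent of $x_j$. Theorem 3.3 therefore applies whenever at most $s$ variants are invalid.

### 3.3 Choice of the tuning parameters

The constant $k_0$ does not depend on $J$. We may therefore let $k\to\infty$ arbitrarily slowly, and let $\eta\to0$ at a rate determined by $k$, $p$ and $d$ alone. The coverage bounds then reach the nominal level uniformly over all procedures and distributions.

## 4 Comparison with the Wald Interval

The next result evaluates both methods when the replicate is driven by one linear statistic.

**Proposition 4.1.** *Use the Poisson bootstrap, fix $r$, and let $J\to\infty$ and $\eta\to0$. Let $f:\mathbb R^d\to\mathbb R^d$ be linear, or bounded and almost everywhere continuous. Suppose there are constants $s_J>0$ and data-dependent $b_j\in\mathbb R^d$ such that $Z_J=\sum_jb_j$ is tight and, in probability,*
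$$\sum_jb_jb_j^\top\to I,\qquad k\max_j|b_j|\to0,$$
$$\max_DE_D\Big[1_{R^c}+\Big|1_R\frac{t-\theta}{s_J}-f\Big(\sum_jW_jb_j\Big)\Big|^2\Big]\to0.$$
*Put $\bar f(x)=\int f(x+y)\,d\gamma_d(y)$. Then $(S-\theta)/s_J=\bar f(Z_J)+o_P(1)$, and $(\mathcal C_r-\theta)/s_J$ is within Hausdorff distance $o_P(1)$ of $\{\bar f(Z_J+x):|x|\le r\}$. If $d=1$, then $\mathrm{se}/s_J=|\bar f'(Z_J)|+o_P(1)$.*

Section B.5 gives the proof.

### 4.1 Model-I: stable selection

Suppose $f$ is linear and invertible, and $Z_J$ converges in law to $\gamma_d$. Then $\mathcal C_r$ is asymptotically the Wald ellipsoid, and its coverage tends to $P(\chi^2_d\le r^2)$. The guarantees of Section 3 thus cost nothing to first order in this case, and their chi-squared calibration cannot be improved.

### 4.2 Model-II: competing clusters

Take $d=1$, $\theta=0$, $k=o(\sqrt J)$ and Gaussian errors with standard deviation $1/J$. Independently for each variant, let $(\beta_{Xj},\alpha_j)$ equal $(1,0)$, $(3,3)$ or $(3,-3)$ with probabilities $0.7$, $0.15$ and $0.15$. As in a design of Qasim et al. (2026), 30% of the instruments are invalid and these are three times stronger.

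The base procedure is a weighted-mode rule. It splits the ratio estimates at gaps exceeding $1/2$, and applies IVW to the cluster with the largest total weight.

Put $\zeta_j=\alpha_j/\beta_{Xj}$. Up to a common factor, the valid cluster has weight about $0.7J$, and each invalid cluster has weight about $1.35J$. The two invalid weights differ by $9\sum_jW_j\zeta_j+O_P(\log J)$. Proposition 4.1 therefore applies with $s_J=1$, $b_j=\zeta_j/\sqrt{0.3J}$ and $f=\mathrm{sign}$, so $\bar f=2\Phi-1$.

With $Z$ standard normal, the nominal 95% Wald interval (1) has limiting coverage
$$P\{|\Phi(Z)-\tfrac12|\le1.96\,\Phi'(Z)\}\approx0.767.$$
The tilted interval converges in law to $[2\Phi(Z-1.96)-1,\ 2\Phi(Z+1.96)-1]$, and its limiting coverage is $0.95$.

## 5 Discussion

Bootstrap smoothing accounts for the sampling variability of any selection rule, provided the smoothed estimator is tilted instead of linearized. The results apply to MR-ALasso, to other robust estimators and to multivariable MR. Theorems 3.1 and 3.2 use nothing specific to genetics, so they also apply to random forests and repeated sample splitting built on these resampling schemes.

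There are three limitations. First, the results do not remove bias. Under widespread directional pleiotropy the centre can differ from $\theta$, and for $d>1$ we have no general formula for it. Protection against such bias has an unavoidable cost; see Wang et al. (2026) for a closely related model. Second, the proof gives a very large $k_0$, so it does not certify a small number of deletions in a given study. Third, we treat exact resampling expectations, and computing (2) is a nonconvex problem. Practical values of $k$, efficient algorithms and numerical performance remain to be studied.

# Supplementary Materials

## A Preliminaries

### A.1 Published results used

**(F1)** If $V\subset\mathbb R^n$ is closed and $\gamma_n(V)\ge\Phi(a)$, then $\gamma_n(V^r)\ge\Phi(a+r)$ (Borell, 1975).

**(F2)** If $F:\mathbb R^n\to\mathbb R^d$ is continuous and $n\ge d$, there is $m$ with $\gamma_n(F^{-1}(m)^r)\ge P(\chi^2_d\le r^2)$ for all $r>0$ (Gromov, 2003; see also Klartag, 2017).

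**(F3)** For a convex body $K$, there is a unique gradient of a convex function that pushes $\gamma_n$ forward to $\gamma_n(\cdot\mid K)$ (McCann, 1995). It is 1-Lipschitz (Caffarelli, 2000).

**(F4)** Let $q\ge2$, and let $\zeta_j$ be independent centred random vectors with $\|\zeta_j\|_q\le\beta$. Let $Q$ be a polynomial of degree at most $\ell$ that is affine in each $\zeta_j$. Then $\|Q(\zeta)\|_q$ is at most $C(q,\ell,\beta)$ times the Euclidean norm of its coefficients.

Statement (F4) follows by induction from the inequality $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ for $E(Y\mid X)=0$ (Rio, 2009). Minkowski's inequality extends it to vector-valued $Q$ with the same constant.

### A.2 The resampling laws

Put $\kappa=\sqrt{p/(1-p)}$ and $\chi_j=(A_j-p)/\sqrt{p(1-p)}$. The density of $P_{h,D}$ with respect to $P_D$ is
$$\Lambda_h=\prod_{j\notin D}(1+\kappa h_j\chi_j).$$
For $h\in H_r$, each factor of this density, and of the reverse density, has mean one and equals $1+O(|h_j|)$. Both densities therefore have fourth moments bounded in terms of $p$ and $r$. By Cauchy–Schwarz, every resampling event $\mathcal E$ satisfies
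$$P_{h,D}(\mathcal E)\le CP_D(\mathcal E)^{1/2},\qquad P_D(\mathcal E)\le CP_{h,D}(\mathcal E)^{1/2}, \tag{A1}$$
with $C=C(p,r)$. For $0\le\lambda\le1$, expanding the product gives
$$E_D(\Lambda_h-\Lambda_{\lambda h})^2\le(1-\lambda)^2\sum_{i\ge1}\frac{i^2(\kappa|h|)^{2i}}{i!}\le C|h-\lambda h|^2. \tag{A2}$$

To obtain the multinomial bootstrap, take $p=1-e^{-1}$. Let $\pi(a)$ be the probability that $a$ independent zero-truncated Poisson(1) counts sum to $J$. Keep a support of size $a$ with probability $\pi(a)/\max\pi$, and draw its counts conditionally on that sum. The kept counts are then multinomial.

We have $\max\pi=O(J^{-1/2})$, by the local limit theorem for $a\ge J/4$ and Chebyshev's inequality otherwise. The $P_D$-mean of $\pi$ is $P\{\mathrm{Poisson}(J-|D|)=J\}$. The probability of keeping a support is therefore bounded away from zero when $k\le\sqrt J$.

## B Proofs

### B.1 Bounded procedures

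Let $f$ be a base procedure that never discards and satisfies $|f|\le1$. Put
$$\mathcal G_r=\bigcup_{h\in H_r}\mathrm{conv}\{E_{h,D}f:|D|\le k\}.$$

**Proposition B.1.** *If $k\ge k_1(p,d,\bar r,\varepsilon)$, there is a polynomial map $F:\mathbb R^n\to\mathbb R^d$ such that, for all closed $V$ and all $0\le r\le\bar r$,*
$$\mathbb P\{\mathrm{dist}(\mathcal G_r,V)\le\varepsilon\}\ge\gamma_n(F^{-1}(V)^r)-\varepsilon.$$

Step 2 below is in the spirit of regularity lemmas for Boolean functions. Step 4 borrows the idea of sampling gradients from Constantine et al. (2014). Step 5 extends the replacement argument of Mossel et al. (2010) to data-dependent tilts.

*Proof.* Take $\varepsilon<1$. It suffices to prove the claim with errors $O(\varepsilon)$, where the implied constants depend only on $p$ and $\bar r$. Averaging over the seed, we may assume that $f$ does not use it. In Steps 1–6, each record is a uniform label $x_j\in\{1,\dots,N\}$, and $k_1$ may depend on $N$. Step 7 removes this restriction.

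*Step 1: expansion.* Choose $\psi:\{1,\dots,N\}\to\mathbb R^{N-1}$ with mean zero and identity covariance, and write $\psi_j=\psi(x_j)$. The functions of $(x_j,A_j)$ that ignore $x_j$ when $A_j=0$ have the orthonormal basis
$$1,\qquad e_{j0}=\chi_j,\qquad e_{jl}=A_j\psi_{jl}/\sqrt p\quad(1\le l<N).$$
Hence $f=\sum_\mu\hat f_\mu e^\mu$ with $\sum_\mu|\hat f_\mu|^2\le1$. Here $\mu$ ranges over monomials with at most one factor from each variant. We write $|\mu|$ for the degree, and $\mu\ni j$ if variant $j$ occurs.

By independence, $E_{h,\emptyset}f=\sum_\mu\hat f_\mu u(h)^\mu$, where
$$u_j(h)=\big(\kappa h_j,\ \sqrt p\,(1+h_j)\psi_j\big)\in\mathbb R^N.$$

*Step 2: averaging over deletions.* Let $\ell$ and $K$ be integers, to be chosen below. Define the seminorms
$$w_j(f)^2=\sum_{\mu\ni j,\ |\mu|\le\ell}|\hat f_\mu|^2.$$
Then $w_j\le1$ and $\sum_jw_j^2\le\ell$. Let $f^D$ be $f$ with $A_j$ set to zero for $j\in D$. Starting from $D_1=\emptyset$, put
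$$D_{i+1}=D_i\cup\{j:w_j(f^{D_i})>1/K\},\qquad g=K^{-1}\sum_{i=1}^Kf^{D_i}.$$
Then $|D_K|\le\ell K^3$. Since $w_j(f^D)=0$ for $j\in D$, each variant exceeds the threshold in at most one round. Thus $w_j:=w_j(g)\le2/K$, and
$$\sum_jw_j^3\le2\ell/K. \tag{A3}$$
If $k\ge\ell K^3$, then $E_{h,\emptyset}g\in\mathcal G_r$ for all $h\in H_r$.

*Step 3: truncating the degree.* For fixed records, let $\mathsf T$ be the linear operator that multiplies a product of $i$ distinct $\chi_j$ by $2^{-i}$. Then
$$\mathsf Te_{j0}=\chi_j/2,\qquad \mathsf Te_{jl}=\psi_{jl}\big(\sqrt p+\sqrt{1-p}\,\chi_j/2\big).$$
Under the joint law of $(x_j,A_j)$, these functions are centred and orthogonal. Their squared norms are at most $(1+3p)/4<1$.

Let $g'$ be the part of $g$ of degree above $\ell$. Since $E_{h,\emptyset}g'=E_\emptyset[(\mathsf Tg')\Lambda_{2h}]$, Cauchy–Schwarz gives
$$\mathbb E\sup_{h\in H_{\bar r+2}}|E_{h,\emptyset}g'|^2\le e^{4\kappa^2(\bar r+2)^2}\Big(\frac{1+3p}4\Big)^\ell.$$
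Choose $\ell$ so that this is at most $\varepsilon^3$, and put $Q(u)=\sum_{|\mu|\le\ell}\hat g_\mu u^\mu$. With probability at least $1-\varepsilon$,
$$|E_{h,\emptyset}g-Q(u(h))|\le\varepsilon\quad\text{for all }h\in H_{\bar r+2}. \tag{A4}$$
For $z\in(\mathbb R^{N-1})^J$, define $(\iota z)_j=(0,\sqrt p\,z_j)$ and $F(z)=Q(\iota z)$.

We will also use
$$\Delta(z)^2=\sum_\mu|\partial_\mu Q(\iota z)|^2,\qquad \Delta_j(z)^2=\sum_{\mu\ni j}|\partial_\mu Q(\iota z)|^2.$$
The function $\Delta_j$ does not depend on $z_j$. Suppose the blocks of $\zeta$ are independent, each being $\psi_j$, standard Gaussian or zero. Each coefficient of $Q$ occurs in at most $2^\ell$ derivatives, so (F4) gives
$$\|\Delta(\zeta)\|_q\le C,\qquad \|\Delta_j(\zeta)\|_q\le Cw_j. \tag{A5}$$
Here and in Steps 4–6, constants do not depend on $J$, $f$ or $K$.

*Step 4: reduction to finitely many shifts.* Let $T(z)$ be the matrix with entries $\partial_{jl}\partial_\mu F_o(z)$. Its rows are indexed by $(j,l)$ and its columns by $(\mu,o)$, where $1\le o\le d$. Its squared Frobenius norm is at most $\ell\Delta^2$, and that of its $j$th block of rows is at most $\Delta_j^2$.

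Expand the gradient of $F$ about $z$, and use $\sum_\mu(a^\mu)^2\le e^{|a|^2}$. Integrating along a segment gives, for $|a|,|a'|\le\bar r+1$,
$$|F(z+a)-F(z+a')|\le e^{(\bar r+1)^2/2}\,|T(z)^\top(a-a')|. \tag{A6}$$

Let $\omega_1,\dots,\omega_\nu$ be standard Gaussian vectors, independent of each other and of everything else. Put
$$v_i=T(z)\omega_i,\qquad M=TT^\top,\qquad \hat M=\nu^{-1}\sum_iv_iv_i^\top.$$
Then $E_\omega\|\hat M-M\|_{\mathrm F}^2\le3(\mathrm{tr}\,M)^2/\nu$. For $|a|\le\bar r$, set $y=(\hat M+\nu^{-1}I)^{-1}a$ and $a'=\hat My$. Diagonalizing $\hat M$ gives
$$|a'|\le|a|,\qquad |T^\top(a-a')|^2\le\bar r^2\big(\|\hat M-M\|_{\mathrm F}+\nu^{-1}\big).$$
Moreover, $a'=\sum_ic_iv_i$ with $c_i=v_i^\top y/\nu$, and $|c|^2=y^\top\hat My/\nu\le\bar r^2$.

Write $a^c(z)=\sum_ic_iv_i(z)$, and let $Z$ be standard Gaussian. By (A5), (A6) and Markov's inequality, we can choose $\nu$, and then a finite net $\mathcal N$ of the $\bar r$-ball in $\mathbb R^\nu$, with the following property. With probability at least $1-\varepsilon$, every $|a|\le\bar r$ has some $c\in\mathcal N$ with
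$$|a^c(Z)|\le|a|+\varepsilon,\qquad |F(Z+a^c(Z))-F(Z+a)|\le\varepsilon. \tag{A7}$$
Neither $\nu$ nor $\mathcal N$ depends on $J$, $f$ or $K$.

*Step 5: from shifts to tilts.* Define $h^c_j=\psi_j^\top a^c_j(\psi_1,\dots,\psi_J)$. We compare the two vectors
$$Y^{\rm tilt}=\big(Q(u(h^c)),\,|h^c|^2\big)_{c\in\mathcal N},\qquad Y^{\rm shift}=\big(F(Z+a^c(Z)),\,|a^c(Z)|^2\big)_{c\in\mathcal N}.$$
Both have the form
$$Y=\Big(Q\big(\iota\zeta+(G_ja_j^c(\zeta))_j\big),\ \sum_ja^c_j(\zeta)^\top\Xi_j\,a^c_j(\zeta)\Big)_{c\in\mathcal N}$$
for independent triples $(\zeta_j,G_j,\Xi_j)$. The two choices of triple are
$$\Big(\psi_j,\ \binom{\kappa}{\sqrt p\,\psi_j}\psi_j^\top,\ \psi_j\psi_j^\top\Big)\qquad\text{and}\qquad\Big(Z_j,\ \binom{0}{\sqrt p\,I},\ I\Big).$$
The means of $\zeta_j$, $\zeta_j\zeta_j^\top$, $G_j$ and $\Xi_j$ agree between the two choices. In both, $G_j$ and $\Xi_j$ are bounded.

Exchange the triples one at a time. At stage $j$, let $Y(s)$ be obtained by replacing the $j$th triple with $(s\zeta_j,s^2G_j,s^2\Xi_j)$, and let $\zeta(s)$ be the corresponding vector of blocks. Then $Y(s)$ is a polynomial in $s$ of bounded degree. If $w_j=0$, it is constant. Otherwise we claim that, for either choice of triple,
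$$\|Y(s)\|_3\le C\qquad\text{for }|s|\le1/w_j. \tag{A8}$$

To see this, note that $\Delta(\zeta(s))\le\Delta(\zeta(0))+|s||\zeta_j|\Delta_j$, which is bounded in every $L^q$ by (A5). Given $\zeta(s)$, the vector $a^c$ is Gaussian. Hence $\|a^c\|_q\le C$ and $\|a_j^c\|_q\le Cw_j$. The Taylor expansion of $Q$ bounds the first component of $Y(s)$ by
$$\big(\Delta(\zeta(s))+Cs^2|a_j^c|\Delta_j\big)(1+C|a^c|)^\ell.$$
The second component is at most $C|a^c|^2+Cs^2|a^c_j|^2$. Hölder's inequality now proves (A8).

Interpolate $Y(s)$ at equally spaced points of $[0,1/w_j]$. By (A8), the coefficient of $s^i$ has $L^3$ norm at most $Cw_j^i$. Let $\varphi$ be a bounded function with three bounded derivatives. By the chain rule, the second-order Taylor expansion of $\varphi(Y(s))$ about $0$ has expected absolute error at most $C_\varphi w_j^3$ at $s=1$.

Now $Y(0)$ does not involve the $j$th triple, $Y'(0)$ is linear in $\zeta_j$, and $Y''(0)$ is linear in $(\zeta_j\zeta_j^\top,G_j,\Xi_j)$. The expansion therefore has the same mean under both choices. Summing over $j$ and using (A3) gives
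$$|E\varphi(Y^{\rm tilt})-E\varphi(Y^{\rm shift})|\le C_\varphi/K. \tag{A9}$$
Also $\sum_jE|h_j^c|^3\le C/K$. So $|h_j^c|\le(1-p)/2$ for all $j$ and $c$, except with probability $C/K$.

*Step 6: conclusion for uniform labels.* Consider the closed set of vectors $(y_c,y'_c)_{c\in\mathcal N}$ for which some $c$ satisfies $\mathrm{dist}(y_c,V)\le\varepsilon$ and $y'_c\le(r+\varepsilon)^2$. By (A7), it contains $Y^{\rm shift}$ with probability at least $\gamma_n(F^{-1}(V)^r)-\varepsilon$.

By mollification, choose $\varphi$ with values in $[0,1]$ that equals one on this set and vanishes outside its $\varepsilon^2$-neighbourhood. Its derivatives can be bounded independently of $V$ and $r$. Now choose $K$ large, and apply (A9) and (A4). With probability at least $\gamma_n(F^{-1}(V)^r)-4\varepsilon$, some $h\in H_{r+2\varepsilon}$ satisfies $\mathrm{dist}(E_{h,\emptyset}g,V)\le3\varepsilon$.

Let $r'$ be the largest multiple of $\varepsilon$ not exceeding $r$. Shrinking $h$ into $H_{r'}$ and using (A2), we obtain
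$$\mathbb P\{\mathrm{dist}(\mathcal G_{r'},V)\le C_1\varepsilon\}\ge\gamma_n(F^{-1}(V)^r)-4\varepsilon, \tag{A10}$$
where $C_1=C_1(p,\bar r)$.

*Step 7: general records.* For each $j$, draw a pool of $N$ independent copies of $O_j$, and select one uniformly. The selected records have the original joint law.

Consider the Hoeffding decomposition of the indicator of an event $\mathcal B$ determined by the records. Conditioning on the pools turns a component of order $i$ into an average of $N^i$ orthogonal copies. Distinct components remain orthogonal. Hence
$$\mathrm{Var}\,\mathbb P(\mathcal B\mid\text{pools})\le1/(4N).$$

Fix a finite $\varepsilon$-net of the unit ball in $\mathbb R^d$. Consider the events $\{\mathrm{dist}(\mathcal G_{r'},V')\le\varepsilon\}$, where $V'$ is a subset of the net and $r'\le\bar r$ is a multiple of $\varepsilon$. There are finitely many. For $N=N(d,\bar r,\varepsilon)$ large enough, Chebyshev's inequality yields a realization of the pools for which all their conditional probabilities are within $\varepsilon$ of the unconditional ones. Construct $F$ from this realization.

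Given $V$, let $V'$ consist of the net points within $(C_1+1)\varepsilon$ of $V$. The event in (A10) implies $\mathrm{dist}(\mathcal G_{r'},V')\le\varepsilon$. This in turn implies $\mathrm{dist}(\mathcal G_r,V)\le(C_1+2)\varepsilon$. The last event therefore has unconditional probability at least $\gamma_n(F^{-1}(V)^r)-5\varepsilon$. ∎

### B.2 Proof of Theorem 3.1

It remains to remove boundedness without assuming a scale. We use the following consequence of Proposition B.1.

**Lemma B.1.** *For each $\delta\in(0,1)$ there are $\delta'>0$ and $k_2$, depending only on $p$ and $\delta$, with the following property. Let $k\ge k_2$, and let $\mathcal E$ be an event determined by the included records, their labels and the seed. Then*
$$\mathbb P\{\min_DP_D(\mathcal E)\le\delta\}\ge1-\delta\qquad\text{or}\qquad\mathbb P\{\max_DP_D(\mathcal E)\ge\delta'\}\ge1-\delta.$$

*Proof.* Put $\bar r=\Phi^{-1}(1-\delta/2)$. Take $C$ from (A1) at this radius, and set $\varepsilon=\min\{\delta/2,\delta^2/(3C^2)\}$. Apply Proposition B.1 to $f=1_{\mathcal E}$.

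If $\gamma_n(F\le2\varepsilon)\ge1/2$, then (F1) shows that, with probability at least $1-\delta$, some $P_{h,D}(\mathcal E)$ is at most $3\varepsilon$. Otherwise $\gamma_n(F\ge2\varepsilon)\ge1/2$, and with probability at least $1-\delta$ some $P_{h,D}(\mathcal E)$ is at least $\varepsilon$. Now apply (A1), with $\delta'=\varepsilon^2/C^2$. ∎

*Proof of the theorem.* Put $\bar r=1/\eta$, $\beta=\eta/4$ and $\delta=\min\{\eta^3/144,\ \beta/(4d+4)\}$. Choose $\Gamma$ with $\Gamma^{-2}<\delta'$. All constants below depend only on $p$, $d$ and $\eta$.

Let $\sigma$ be a $\beta$-quantile of $\hat\sigma$, so that $\mathbb P(\hat\sigma<\sigma)\le\beta\le\mathbb P(\hat\sigma\le\sigma)$. If $\sigma=\infty$, any constant $F$ works. Assume therefore that $\sigma<\infty$.

When $\hat\sigma<\infty$, let $\hat c$ be the unique minimizer in its definition. Since $P_D(R)\ge\eta\ge2\delta$, Chebyshev's inequality gives, for closed $V$,
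$$\min_DP_D(R,\ t\notin V)\le\delta\quad\Longrightarrow\quad\mathrm{dist}(\hat c,V)\le2\hat\sigma. \tag{A11}$$

*Step 1: a nonrandom location.* Let $c_i$ be a median of $\hat c_i$ conditional on $\hat\sigma\le\sigma$, and take $\mathcal E=\{R,\ t_i>c_i+\Gamma\sigma\}$. The event $\{\hat\sigma\le\sigma,\ \hat c_i\le c_i\}$ has probability at least $\beta/2>\delta$. On it, $\max_DP_D(\mathcal E)\le\Gamma^{-2}<\delta'$. The second alternative of Lemma B.1 is thus excluded, so the first holds.

Repeat this for both signs and all coordinates, and apply (A11). With probability at least $\beta-2d\delta>\delta$,
$$\hat\sigma\le\sigma\qquad\text{and}\qquad|\hat c-c|\le\sqrt d\,(\Gamma+2)\sigma.$$
Put $\Gamma_1=\sqrt d\,(\Gamma+2)+\Gamma$. The same argument now excludes the second alternative for $\mathcal E=\{R,\ |t-c|>\Gamma_1\sigma\}$. So, outside an event of probability $\beta+\delta$, we have $\hat\sigma\ge\sigma$, and some $D_*$ satisfies $P_{D_*}(\mathcal E)\le\delta$.

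Restrict attention to such data. We may also assume $\hat\sigma<\infty$, since otherwise $\mathcal C_r=\mathbb R^d$. By (A11),
$$\max_D\{E_D(|t-c|^2\mid R)\}^{1/2}\le\Gamma_1\sigma+3\hat\sigma. \tag{A12}$$
Splitting on $\mathcal E$ and using Cauchy–Schwarz, with $(\delta/\eta)^{1/2}\le\eta/12$, gives
$$|S(0,D_*)-c|\le2\Gamma_1\sigma+\eta\hat\sigma/4. \tag{A13}$$
If $\sigma=0$, then $c\in\mathcal C_0$, and $F\equiv c$ proves the theorem. From now on let $\sigma>0$.

*Step 2: clipping.* By (A1), $P_{h,D}(R)\ge\rho_0$ for all $h\in H_{\bar r}$ and all $D$, where $\rho_0>0$ is a constant. Suppose $t$ is projected onto a ball about $c$ of radius $\varrho\ge K\hat\sigma$. Apply Hölder's inequality with exponents $2,4,4$, together with (A12) and Chebyshev's inequality. Each $S(h,D)$ changes by at most
$$\rho_0^{-1}E_D\big[1_R\,|t-c|\,1\{|t-c|>\varrho\}\,\Lambda_h\big]\le C\hat\sigma K^{-1/2}.$$
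Fix $K\ge4\Gamma_1$ so that this is at most $\eta\hat\sigma/2$.

Among the numbers $\lambda=(2K/\eta)^i$ with $0\le i\le\lceil1/\beta\rceil$, choose one with
$$\mathbb P\{\lambda\sigma<\hat\sigma<2K\lambda\sigma/\eta\}\le\beta.$$
This is possible because these events are disjoint. Discard the chosen event, and put $\varrho=K\lambda\sigma$.

*Step 3: the map $F$.* Let $\Pi$ be the projection onto the unit ball. Define
$$f=2^{-1/2}\,1_R\,\big(\Pi\{(t-c)/\varrho\},\ 1\big)\in\mathbb R^{d+1},\qquad \vartheta(y,y')=c+\varrho\,\Pi\Big(\frac{y}{\max(y',2^{-1/2}\rho_0)}\Big).$$
Apply Proposition B.1 to $f$ with a tolerance $\varepsilon\le\eta/4$, obtaining a map $F_0$. Set $F=\vartheta\circ F_0$.

On the ball of radius $2$, the map $\vartheta$ is $C\varrho$-Lipschitz. Since $\lambda$ is bounded by a constant, we can choose the constant $\varepsilon$ so that $C\varrho\varepsilon\le\eta\sigma/2$.

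Let $V$ be closed with $F^{-1}(V)\ne\emptyset$. With probability at least $\gamma_n(F^{-1}(V)^r)-\varepsilon$, some $y\in\mathcal G_r$ lies within $\varepsilon$ of $\vartheta^{-1}(V)$. Two cases remain.

- If $\hat\sigma\le\lambda\sigma$, then $\varrho\ge K\hat\sigma$. The point $\vartheta(y)$ is a convex combination of the clipped means $S(h,D)$ for a single $h\in H_r$. It lies within $\eta\hat\sigma/2$ of $V$. By Step 2, $\mathcal C_r$ meets $V$.
- If $\hat\sigma\ge2\varrho/\eta$, then (A13) gives $|S(0,D_*)-c|\le\eta\hat\sigma/2$. So $\mathcal C_0$ contains the ball of radius $\varrho$ about $c$. This ball contains the range of $F$, and hence meets $V$.

The total loss of probability is at most $\varepsilon+2\beta+\delta\le\eta$. ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.1

Adding dummy coordinates to $F$, we may assume $n\ge d$. Theorem 3.2 follows from (3) with $V=\{m\}$, where $m$ is given by (F2).

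For the corollary, define $b$ by $\Phi(b)=\gamma_n(F>\theta)$. Apply (3) and (F1) to $V=(-\infty,\theta]$ and to $V=[\theta,\infty)$. If $\theta$ is a median of $F$, both preimages have measure at least $1/2$, so $b=0$ may be used. ∎

### B.4 Proof of Theorem 3.3

We need to know that, for an odd map, the point in (F2) can be taken to be zero. We claim no novelty for this. The proof is Gromov's partition argument in the form given by Akopyan and Karasev (2020), with one extra symmetry.

**Lemma B.2.** *If $F:\mathbb R^n\to\mathbb R^d$ is continuous and odd, then $\gamma_n(F^{-1}(0)^r)\ge P(\chi^2_d\le r^2)$.*

*Proof.* Adding dummy coordinates, assume $n>d$. Fix $\varepsilon>0$ and a centred ball $B$ with $\gamma_n(B)\ge1-\varepsilon$. For a convex body $K\subset B$, let $T_K$ be the map in (F3), and put $c(K)=T_K(0)$. By uniqueness, $c(-K)=-c(K)$. By uniqueness and the Arzelà–Ascoli theorem, $c$ is continuous in $K$.

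*Thin bodies.* There is $\delta>0$ such that every such $K$ within distance $\delta$ of a $d$-dimensional affine subspace satisfies
$$\gamma_n\big(\{c(K)\}^{r+\varepsilon}\mid K\big)\ge P(\chi_d^2\le r^2)-\varepsilon. \tag{A14}$$
Otherwise, take counterexamples with $\delta\to0$. Along a subsequence, $T_K$ converges locally uniformly to a 1-Lipschitz gradient $T$ whose range lies in such a subspace. The potential of $T$ has constant derivatives in the orthogonal directions. Hence $T(x)=T(Px)$ for an orthogonal projection $P$ of rank $d$. Then $|T(x)-T(0)|\le|Px|$, so (A14) holds eventually along the subsequence. This is a contradiction.

*Cutting into thin bodies.* Let $L$ be a coordinate subspace of dimension $d+1$. Cut $K$ into two parts of equal Gaussian measure by a hyperplane whose normal lies in $L$. Each part has at least a fraction $c_0=c_0(B)>0$ of the volume of $K$.

If one part has a fraction $w$ of the width in the normal direction, the other contains a homothetic copy of $K$ with ratio $1-w$. Thus $c_0\le1-(1-w)^n\le nw$, and each part contains a copy with ratio $c_0/n$. The projections of the two parts onto $L$ have disjoint interiors. Each cut therefore multiplies the projected volume by at most $1-(c_0/n)^{d+1}$.

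Let $L_1,\dots,L_I$ run through all these coordinate subspaces sufficiently many times. After $I$ levels of cuts, with normals in $L_i$ at level $i$, all such projections of every cell have arbitrarily small volume. By the Cauchy–Binet formula, no cell then contains a $(d+1)$-dimensional disc of radius $\delta/n$. By John's ellipsoid theorem, every cell lies within $\delta$ of a $d$-dimensional affine subspace.

*Choosing the cuts.* Choose a unit vector $u_*\in L_1$, and start from the half-ball $K_\emptyset=B\cap\{u_*^\top x\ge0\}$. For each word $w\in\{+,-\}^i$ with $i<I$, choose a unit vector $u_w\in L_{i+1}$. Bisect $K_w$ with this normal, calling $K_{w+}$ the part into which it points and $K_{w-}$ the other.

Let $y_w$ be the sum of $F(c(K))$ over the final cells inside $K_w$. This defines a continuous map
$$\Theta:(\mathbb S^d)^{2^I}\to(\mathbb R^d)^{2^I},\qquad \Theta_*=y_\emptyset,\quad \Theta_w=y_{w+}-y_{w-}.$$
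Consider two kinds of signed permutation of the coordinates. The first negates coordinate $w$ and exchanges the two subtrees below $w$. The second negates every coordinate. The map $\Theta$ commutes with the first kind by construction, and with the second because $F$ and $c$ are odd.

These operations generate a group of order $2^{2^I}$. It acts freely on the domain, because a nontrivial element negates either $u_*$ or the normal at a highest node that it changes.

Fix a linear surjection $L_i\to\mathbb R^d$ for each $i$. Applying these coordinatewise gives another equivariant map. Its $2^{2^I}$ zeros are nondegenerate and form one orbit. Equivariant maps are sections of a vector bundle over the closed quotient manifold, and this section shows that the bundle has mod 2 Euler number one. Every continuous section therefore vanishes somewhere, so $\Theta$ has a zero.

At that zero, $F(c(K))=0$ for every final cell $K$. These cells and their negatives partition $B$. Summing (A14) gives
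$$\gamma_n(F^{-1}(0)^{r+\varepsilon})\ge P(\chi_d^2\le r^2)-2\varepsilon.$$
Let $\varepsilon\to0$. ∎

*Proof of the theorem.* Remove the exceptional variants, and form (2) from the others with $k-s$ deletions. Each of its means $S(h,D)$ is available to the full region, and its padding is no larger. It is therefore contained in the full region, and we may assume $s=0$.

Generate the records by drawing a copy of them and reflecting each one according to an independent fair sign. Condition on the copy. Each record is now a uniform label in $\{-1,1\}$, and negating all labels preserves $R$ and negates $t-\theta$.

Run the proof of Theorem 3.1 for this conditional law. Negating the labels preserves $\hat\sigma$ and negates $\hat c-\theta$, so we may take $c=\theta$. In the cases where $F$ is constant, take $F\equiv\theta$.

In Step 3 of that proof, the first $d$ components of $f$ are odd in the labels and the last is even. Construct $F_0$ by Steps 1–6 of Proposition B.1, with $N=2$ and $\psi(x)=x$. No pooling is needed. Deleting fixed sets, averaging and truncating the degree all preserve these parities. Hence $F-\theta$ is odd. Lemma B.2 and (3) give the coverage bound conditionally, and averaging gives it unconditionally.

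Under the weaker assumption for $d=1$, the sets $\mathcal C_r$ and $2\theta-\mathcal C_r$ have the same law. The two probabilities in (4) are therefore equal. One of their bounds is at most $\Phi(-r)+\eta$, which proves the claim. ∎

### B.5 Proof of Proposition 4.1

It suffices to treat deterministic sequences of data that satisfy the hypotheses, with $Z_J\to z$. Put $T=\sum_jW_jb_j$. Since $\Lambda_h$ is bounded in $L^2(P_D)$, we have, uniformly in $h\in H_r$ and $D$,
$$P_{h,D}(R)\to1,\qquad \{S(h,D)-\theta\}/s_J=E_{h,D}f(T)+o(1).$$

For $j\notin D$, the count $W_j$ has mean $1+h_j$, variance $1-h_j^2$ and bounded third moment under $P_{h,D}$. So $T$ has mean $z+\sum_jh_jb_j+o(1)$ and covariance $I+o(1)$. Lyapunov's theorem gives, uniformly,
$$E_{h,D}f(T)=\bar f\Big(z+\sum_jh_jb_j\Big)+o(1).$$
The set $\{\sum_jh_jb_j:h\in H_r\}$ converges to the ball of radius $r$. One inclusion follows from $\sum_jb_jb_j^\top\to I$, and the other by taking $h_j=x^\top b_j$ with $|x|<r$. Also $\hat\sigma=O(s_J)$, so the padding is $o(s_J)$. This proves the claims about $S$ and $\mathcal C_r$.

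For the standard error, write
$$\mathrm{Cov}_*(W_j,t\mid R)=E_*[(W_j-1)(t-S)1_R]/P_*(R).$$
The variables $W_j-1$ are orthonormal. By Bessel's inequality, the vector of covariances divided by $s_J$ is within $o(1)$ of the vector with entries
$$E_*[(W_j-1)f(T)]=E_*[f(T+b_j)-f(T)].$$
If $f$ has two bounded derivatives, these entries equal $b_jE_*f'(T)+O(b_j^2)$, so the norm of the vector tends to $|\bar f'(z)|$. For bounded and almost everywhere continuous $f$, approximate $f$ in $L^2(N(z,1))$ by smooth compactly supported functions. Bessel's inequality and the central limit theorem then give the same limit. ∎
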